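# Oracle Complexities Need Not Separate: The Optimal Trade-off for Strongly Convex Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of the sum of a smooth strongly convex function $f$, a nonsmooth convex function $h$ and a simple term, where $f$ and $h$ have separate oracles. In Euclidean space, gradient sliding calls each oracle only as often as that component would require on its own. We prove that this is impossible in general norms, and we determine the trade-off that replaces it. Let $\kappa$ be the condition number of $f$, let $\mu$ be its strong convexity parameter, and let $\nu$ be the modulus of a distance generating function of quadratic growth. With $N_f$ gradients of $f$ and $N_h$ calls to $h$, the optimal error after an exponentially decaying transient is of order $M^2/(\mu\Theta)$ for a subgradient oracle and $M^2/(\mu N_h\Theta)$ for a smoothing oracle. Here $M$ measures the nonsmoothness of $h$ and $\Theta=\min\{N_h,\ \nu N_h+N_f\sqrt{\nu/\kappa}\}$. One deterministic algorithm attains these rates. The matching lower bounds hold for randomized methods in polynomial dimension. In particular, improving the subgradient count of gradient sliding by more than a constant factor raises the number of gradients of $f$ from order $\log(1/\epsilon)$ to order $1/\epsilon$.

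## 1 Introduction

This paper concerns the composite problem

$$\min_{x\in X}\ \Psi(x):=f(x)+h(x)+\chi(x),\tag{1}$$

where $X\subseteq\mathbb R^d$ is closed and convex. The function $f$ is $L$-smooth and $\mu$-strongly convex with respect to a norm $\|\cdot\|$, the function $h$ is convex and nonsmooth, and $\chi$ is a known convex function. We count the numbers $N_f$ and $N_h$ of oracle calls to $f$ and $h$ separately. Write $\kappa=L/\mu$ and $Q=M^2/(\mu\epsilon)$, where $M$ is the nonsmoothness constant of $h$ and $\epsilon$ is the target accuracy.

For a subgradient oracle, Lan's multiphase gradient sliding method [2] needs $N_f=\mathcal O(\sqrt{\kappa/\nu}\log(1/\epsilon))$ and $N_h=\mathcal O(N_f+Q/\nu)$. Here $\nu\le1$ is the modulus of a distance generating function that grows at most quadratically. For max-form $h$, Lan and Ouyang [3] combine sliding with Nesterov's smoothing [12] and obtain $N_h=\mathcal O(N_f+\sqrt{Q/\nu})$. In Euclidean space $\nu=1$, and the leading term of each count agrees with a lower bound for one component alone [6, 7, 8]. This *separation of complexities* has been extended to several components [4] and to unknown problem constants [5].

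In other norms $\nu$ can be very small. Related geometric factors appear in the single-oracle methods of Juditsky and Nesterov [9]. They disappear when the strongly convex term is known, since that term can serve as the prox-function [10, 11]. So if calls to $f$ were free, order $Q$ subgradients or $\sqrt Q$ smoothed gradients would suffice in every norm.

Wu, Xu and Zhang [1] recently gave restart-free sliding methods for a strongly convex $\chi$, one of them for abstract smoothing families. They treat a strongly convex $f$ by moving a Bregman term from $f$ to $\chi$, and they regard the two placements of strong convexity as equivalent representations. The transfer replaces $\mu$ by $\nu\mu$, however. It leaves open how much of the curvature of a black-box $f$ can be exploited, and at what price. This leads to our question:

*Can both oracle counts be optimal at once in a general norm, and if not, which pairs $(N_f,N_h)$ are attainable?*

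### 1.1 Contributions

We show that they cannot, and we find the trade-off up to absolute constants. Let $p=1$ denote the subgradient model and $p=2$ the smoothing model. Put

$$K=\sqrt{\kappa/\nu},\qquad \Theta=\min\Big\{N_h,\ \nu N_h+\frac{N_f}{K}\Big\}.\tag{2}$$

- We give an algorithm with error $\mathcal O\big(M^2/(\mu N_h^{p-1}\Theta)\big)$ plus an exponentially small term (Theorem 1). It turns additional gradients of $f$ into fewer calls to $h$.

- We prove that no randomized method has a better order of error over all norms with a given $\nu$ (Theorem 2). We know of no earlier lower bound that rules out complexity separation for problem (1).

For small $\nu$, the two ends of the optimal frontier $(N_f,N_h)$ have the following orders.

| Oracle for $h$ | Gradient sliding | Fewest calls to $h$ |
|---|---|---|
| Subgradient | $\big(K\log\frac1\epsilon,\ Q/\nu\big)$ | $(KQ,\ Q)$ |
| Smoothing | $\big(K\log\frac1\epsilon,\ \sqrt{Q/\nu}\big)$ | $(K\sqrt Q,\ \sqrt Q)$ |

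In the subgradient model there is no useful point between the two ends: $N_h\ll Q/\nu$ already forces $N_f\gtrsim KQ$. In the smoothing model the frontier is the hyperbola $N_fN_h\asymp KQ$ throughout the range $\sqrt Q\lesssim N_h\ll\sqrt{Q/\nu}$.

### 1.2 Organization

Section 2 presents the algorithm and its analysis. Section 3 constructs the hard problems, proves the lower bound and derives the frontier. Section 4 concludes.

### 1.3 Notations

The dual norm of $\|\cdot\|$ is $\|\cdot\|_*$. The solution of (1) is $x^*$, and $\Psi^*=\Psi(x^*)$. All functions are finite and continuous on $X$. The Bregman distance of a differentiable convex function $\omega$ is

$$V(z,x)=\omega(x)-\omega(z)-\langle\nabla\omega(z),x-z\rangle.$$

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

A *method* is given the norm, $X$, $\omega$, $\chi$, a starting point $x_{\rm s}\in X$ and all problem constants. It may randomize and may interleave its calls adaptively. Its queries and its output lie in $X$. Oracles return exact values and (sub)gradients, and only oracle calls are counted.

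## 2 Gradient sliding algorithm for arbitrary oracle budgets

We work under the following assumptions.

**Assumption 1.** We have $\|x_{\rm s}-x^*\|\le R$, and for all $x,z\in X$,

$$\tfrac\mu2\|x-z\|^2\le f(x)-f(z)-\langle\nabla f(z),x-z\rangle\le\tfrac L2\|x-z\|^2.$$

**Assumption 2.** For some $\nu\in[1/\kappa,1]$ and all $x,z\in X$,

$$\tfrac\nu2\|x-z\|^2\le V(z,x)\le\tfrac12\|x-z\|^2.$$

For $\nu=1/\kappa$ this places no restriction on the norm. Indeed, we may take $\omega=f_0/L$, where $f_0$ is any fixed function satisfying the two inequalities of Assumption 1.

**Assumption 3.** The convex function $h$ is accessed in one of two ways.

- *Subgradient model ($p=1$).* The oracle returns $h'(z)\in\partial h(z)$, and for all $x,z\in X$,
$$h(x)\le h(z)+\langle h'(z),x-z\rangle+M\|x-z\|.$$

- *Smoothing model ($p=2$), as in [1].* For any requested $\eta>0$ the oracle evaluates a convex function $h_\eta$ with $(C_h/\eta)$-Lipschitz gradient. With $h_0=h$, the family satisfies
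$$0\le h_{\eta'}-h_\eta\le B_h(\eta-\eta')\qquad(0\le\eta'\le\eta).$$
In this model we set $M^2=B_hC_h$.

The algorithm has two loops with different geometries. The outer loop is a contracting proximal method, in the sense of Doikov and Nesterov [13], whose prox-function is the unknown function $f+\chi$. The inner loop solves each subproblem by sliding in the known geometry. As in Monteiro and Svaiter [14], the inner error is charged to the outer progress, so constant relative accuracy suffices.

The inner procedure takes two convex functions $\phi_1,\phi_2$ satisfying

$$\phi_i(x)\le\phi_i(z)+\langle\phi_i'(z),x-z\rangle+\tfrac{L_i}2\|x-z\|^2+\delta_i\quad(x,z\in X),\qquad\delta_1=0,\tag{3}$$

and linearizes $\phi_i$ exactly $n_i$ times. When $n_i<1/\nu$, it treats $\phi_i$ in the manner of the Frank–Wolfe method [18].

> **Procedure** $\mathrm{Slide}(\phi_1,\phi_2,u_0)$
>
> Let $N$ be a common multiple of $n_1,n_2$. Set $D_i=N/n_i$, $\rho_i=2L_i/(n_iN)$, $A_t=t^2/N^2$ and $a_t=A_t-A_{t-1}$. Set $u_t=u_0$ for $t<0$. For $i=1,2$ define
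> $$\big(r^i_t,\ \pi^i_t(x)\big)=\begin{cases}\big(u_{t-D_i},\ \frac2\nu V(u_{t-D_i},x)\big),&\nu n_i\ge1,\\[2pt] \big(u_0,\ \|x-u_0\|^2\big),&\nu n_i<1.\end{cases}$$
>
> For $t=1,\dots,N$:
>
> 1. For each $i$ such that $D_i$ divides $t-1$, linearize $\phi_i$ at
> $$q=\frac1{A_{t-1+D_i}}\Big(\sum_{t'=1}^{t-1}a_{t'}u_{t'}+\sum_{t'=t}^{t-1+D_i}a_{t'}r^i_{t'}\Big).$$
> 2. With $l^i_t$ the most recent linearization of $\phi_i$, compute
> $$u_t=\arg\min_{x\in X}\big\{a_t(l^1_t+l^2_t+\chi)(x)+\rho_1\pi^1_t(x)+\rho_2\pi^2_t(x)\big\}.$$
>
> Return $u^+=\sum_{t=1}^N a_tu_t$ and the affine function $l=\sum_{t=1}^N a_tl^2_t$.

> **Algorithm 1**
>
> Given integers $m,n\ge1$, set
> $$n_1=\lceil16K\rceil,\quad L_1=L,\qquad n_2=n,\quad L_2=\frac{\mu n\max\{1,\nu n\}}{256}.$$
> Set $x_{-m}=\bar x_{-m}=x_{\rm s}$ and $\lambda_{-m}\equiv0$. For $j=1-m,\dots,m$:
>
> 1. Set $\tau_j=1$ if $j\le0$, and $\tau_j=3/(j+2)$ otherwise. Let $h^j=h$ if $p=1$. Let $h^j=h_{\eta_j}$ with $\eta_j=C_h\tau_j^2/L_2$ if $p=2$.
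> 2. Compute $(x_j,l)=\mathrm{Slide}(\phi_1,\phi_2,x_{j-1})$, where
> $$\phi_1=f+(1-\tau_j)\lambda_{j-1},\qquad\phi_2(x)=h^j\big((1-\tau_j)\bar x_{j-1}+\tau_jx\big).$$
> Write $l(x)=\ell_j\big((1-\tau_j)\bar x_{j-1}+\tau_jx\big)$, where $\ell_j$ is the corresponding average of linearizations of $h^j$.
> 3. Set $\bar x_j=(1-\tau_j)\bar x_{j-1}+\tau_jx_j$ and $\lambda_j=(1-\tau_j)\lambda_{j-1}+\tau_j\ell_j$.
>
> Output $\bar x_m$.

### 2.1 Complexity analysis

We use the standard three-point inequality; see [1, Lemma 1]. If $g$ is convex, $\beta_i\ge0$, and $u$ minimizes $g+\sum_i\beta_iV(r_i,\cdot)$ over $X$, then

$$g(u)+\sum_i\beta_iV(r_i,u)\le g(x)+\sum_i\beta_i\big[V(r_i,x)-V(u,x)\big]\qquad(x\in X).\tag{4}$$

**Lemma 1.** *Under Assumption 2 and (3), the output of* $\mathrm{Slide}$ *satisfies, for every $x\in X$,*

$$(\phi_1+\phi_2+\chi)(u^+)\le(\phi_1+l+\chi)(x)+\sum_{i=1}^2\frac{2L_i\|x-u_0\|^2}{n_i\max\{1,\nu n_i\}}+n_2\delta_2.$$

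*Proof.* Let $\bar u_t=A_t^{-1}\sum_{t'=1}^ta_{t'}u_{t'}$ and $\bar u_0=u_0$. Fix $i$, and consider a block $E=(t_0,t_1]$ of $D_i$ steps that share a linearization point $q$. Then

$$A_{t_1}(\bar u_{t_1}-q)=\sum_{t\in E}a_t(u_t-r^i_t).$$

For $t\in E$ we have $a_t^2\le4A_{t_1}/N^2$ and $\|u_t-r^i_t\|^2\le\pi^i_t(u_t)$. The Cauchy–Schwarz inequality therefore gives

$$\tfrac{L_i}2A_{t_1}\|\bar u_{t_1}-q\|^2\le\rho_i\sum_{t\in E}\pi^i_t(u_t).$$

Apply (3) at $q$ and use that the linearization is an affine minorant of $\phi_i$. This yields

$$A_{t_1}\phi_i(\bar u_{t_1})\le A_{t_0}\phi_i(\bar u_{t_0})+\sum_{t\in E}\big[a_tl^i_t(u_t)+\rho_i\pi^i_t(u_t)\big]+\delta_i.$$

Summing over blocks and over $i$, and using the convexity of $\chi$, we get

$$(\phi_1+\phi_2+\chi)(u^+)\le\sum_{t=1}^N\Big[a_t(l^1_t+l^2_t+\chi)(u_t)+\sum_i\rho_i\pi^i_t(u_t)\Big]+n_2\delta_2.$$

Now apply (4) to each bracket, counting any squared-norm penalty as part of $g$. The linearizations and $\chi$ contribute at most $(\phi_1+l+\chi)(x)$. If $\nu n_i\ge1$, the penalties of component $i$ contribute

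$$\frac{2\rho_i}\nu\sum_{t=1}^N\big[V(u_{t-D_i},x)-V(u_t,x)\big]\le\frac{2\rho_iD_i}\nu V(u_0,x)\le\frac{2L_i}{\nu n_i^2}\|x-u_0\|^2.$$

Otherwise they contribute $N\rho_i\|x-u_0\|^2=(2L_i/n_i)\|x-u_0\|^2$. ∎

**Theorem 1.** *Suppose that Assumptions 1–3 hold. Let $N_f\ge34K$ and $N_h\ge2$, and set*

$$m=\Big\lfloor\min\Big\{\frac{N_h}2,\frac{N_f}{34K}\Big\}\Big\rfloor,\qquad n=\Big\lfloor\frac{N_h}{2m}\Big\rfloor.$$

*Then Algorithm 1 makes at most $N_f$ calls to $f$ and $N_h$ calls to $h$, and*

$$\Psi(\bar x_m)-\Psi^*\le2\cdot32^{-m}\mu R^2+\frac{CM^2}{\mu N_h^{p-1}\Theta}.$$

*Proof.* The numbers of calls are $2mn_1\le34Km\le N_f$ and $2mn\le N_h$.

Put $\Delta=n^{2-p}M^2/L_2$. We record the errors of the two models.

- If $p=1$, Young's inequality gives (3) for $\phi_2$ with $\delta_2=M^2\tau_j^2/(2L_2)$. Set $\varepsilon_j=\Delta\tau_j^2\ge n\delta_2$ and $b_j=0$.
- If $p=2$, then (3) holds with $\delta_2=0$, and $h-h^j\le\Delta\tau_j^2$. Set $\varepsilon_j=0$ and $b_j=\Delta(\tau_{j-1}^2-\tau_j^2)$.

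In both models $h^j\le h^{j-1}+b_j$, $\ell_j\le h^j\le h$ and $\lambda_j\le h$.

Let $F=f+\chi$ and $\psi_j=F+\lambda_j$. The function $\psi_j$ is $\mu$-strongly convex. Denote its minimizer over $X$ by $z_j$ and its minimum by $\psi_j^*\le\Psi^*$. By Lemma 1 and the choice of $n_1$ and $L_2$, for every $x\in X$,

$$\begin{aligned}&F(x_j)+(1-\tau_j)\lambda_{j-1}(x_j)+h^j(\bar x_j)\\&\qquad\le\psi_j(x)+(1-\tau_j)\ell_j(\bar x_{j-1})+\tfrac\mu{64}\|x-x_{j-1}\|^2+\varepsilon_j.\end{aligned}\tag{5}$$

Define $g_j=\frac\mu{64}\|z_j-x_{j-1}\|^2+\varepsilon_j$. Taking $x=z_j$ in (5) and using $h^j(\bar x_j)\ge\ell_j(\bar x_j)$ gives

$$\tfrac\mu2\|x_j-z_j\|^2\le\psi_j(x_j)-\psi_j^*\le g_j.\tag{6}$$

*Iterations $j\le1$.* Here $\tau_j=1$. Let $\sigma_j=\mu\|x_j-x^*\|^2$. Taking $x=x^*$ in (5) gives

$$\sigma_j/2\le\Psi(x_j)-\Psi^*\le\sigma_{j-1}/64+\Delta.$$

Hence $\sigma_0,\sigma_1\le32^{-m}\mu R^2+3\Delta$. The triangle inequality and (6) give $g_1\le\frac3{64}(2g_1+\sigma_1+\sigma_0)+\Delta$. Therefore

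$$g_1\le\tfrac16\,32^{-m}\mu R^2+2\Delta.\tag{7}$$

*Iterations $j\ge2$.* Define

$$G_j=F(\bar x_j)+h^j(\bar x_j)-\psi_j^*,\qquad P_j=\tfrac\mu2\|x_j-z_{j-1}\|^2.$$

The left side of (5) equals $(1-\tau_j)\psi_{j-1}(x_j)+\tau_jF(x_j)+h^j(\bar x_j)$. We have $\psi_{j-1}(x_j)\ge\psi^*_{j-1}+P_j$ and $\tau_jF(x_j)\ge F(\bar x_j)-(1-\tau_j)F(\bar x_{j-1})$. So (5) with $x=z_j$ implies

$$G_j\le(1-\tau_j)(G_{j-1}+b_j-P_j)+g_j.\tag{8}$$

In the same way, $G_1\le g_1$.

Apply the triangle inequality along $z_j,x_j,z_{j-1},x_{j-1}$, and use (6) twice. This gives $g_j\le\frac3{32}(g_j+P_j+g_{j-1})+\varepsilon_j$, and hence

$$2g_j\le\tfrac14(P_j+g_{j-1})+3\varepsilon_j.$$

Since $1-\tau_j\ge1/4$, combining this with (8) yields

$$G_j+g_j\le(1-\tau_j)(G_{j-1}+g_{j-1}+b_j)+3\varepsilon_j.$$

The weights $W_j=j(j+1)(j+2)$ satisfy $(1-\tau_j)W_j=W_{j-1}$. Multiplying by $W_j$ and summing, we obtain

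$$W_mG_m\le12g_1+\sum_{j=2}^m\big(W_{j-1}b_j+3W_j\varepsilon_j\big).$$

If $p=1$, the $j$th summand is at most $27\Delta j$. If $p=2$, it is at most $18\Delta$, and $h-h^m\le9\Delta/m^2$. In either case, (7) gives

$$\Psi(\bar x_m)-\Psi^*\le\frac{12g_1}{m^3}+\frac{27\Delta}{m^p}\le2\cdot32^{-m}\mu R^2+\frac{51\Delta}{m^p}.$$

Finally,

$$\frac\Delta{m^p}=\frac{256M^2}{\mu\,(mn)^{p-1}\max\{m,\nu mn\}}.$$

Since $mn\ge N_h/4$ and $m\ge\min\{N_h/4,\,N_f/(68K)\}$, we have $\max\{m,\nu mn\}\ge c\Theta$. ∎

## 3 Composite problems with hidden curvature

We now show that the main term in Theorem 1 is optimal. The hard function $f$ has a long flat valley along a hidden sequence of directions, and $h$ rewards reaching its far end. A call to $f$ reveals one more direction, while a call to $h$ reveals at most two segments of $s$ directions. Varying $s$ traces the whole frontier. The main task is to find one norm, independent of the hidden sequence, in which every such $f$ has condition number at most $\kappa$.

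The chain structure goes back to Nemirovski and Yudin [6] and Nesterov [7]. Flattening a chain near zero to defeat randomized methods follows Woodworth and Srebro [15]; see also [16]. Our norm takes a maximum over the branches of a tree, in the spirit of James's tree space [17].

### 3.1 The hard instances

Fix $\nu\in(0,1]$ and positive integers $k,s,n$ with $s\ge\nu k$ and $T:=ns\ge k$. These symbols are local to this section. Set

$$\zeta=\frac1{10k^2},\quad\delta=\frac1{4n},\quad\theta=\frac{\zeta^2\delta}{3k},\quad b=\Big\lceil\frac{4T^3}{\theta^2}\Big\rceil,\quad\Gamma=\frac{8T}k.$$

**Hidden directions.** Let $\mathbb R^d$ be an orthogonal sum of $T$ blocks. To each word of length $t\le T$ over $\{1,\dots,b\}$, assign a Euclidean unit vector in block $t$. We require the vectors of distinct words to have inner product at most $1/b$ in absolute value. Random sign vectors and Hoeffding's inequality show that blocks of dimension $\mathcal O(Tb^2\log b)$ suffice.

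A word $P$ of length $T$ determines orthonormal vectors $e_1,\dots,e_T$ through its prefixes. Write $y=y^P(x)=(\langle e_t,x\rangle)_{t\le T}$. Split $\{1,\dots,T\}$ into consecutive segments $S_1,\dots,S_n$ of length $s$, and let

$$w_i(y)=\frac1s\sum_{t\in S_i}y_t.$$

For any vector $v$, let $Dv$ be its vector of consecutive differences $v_t-v_{t+1}$.

**The norm.** Let $\alpha=\min\{1,1/(\nu k)\}$ and $\beta=\max\{1,s/k\}$. Define a seminorm on $\mathbb R^T$ and a norm on $\mathbb R^d$ by

$$\mathcal N(y)^2=\alpha\|Dy\|_2^2+\beta\big(\|w(y)\|_\infty^2+\|Dw(y)\|_2^2\big),$$

$$\|x\|=\max\Big\{\frac{\|x\|_2}{\sqrt k},\ \frac13\max_P\mathcal N\big(y^P(x)\big)\Big\}.\tag{9}$$

Since $\|w(y)\|_2^2\le\|y\|_2^2/s$ and $\beta/s\le1/(\nu k)$, we have $\mathcal N(y)^2\le9\|y\|_2^2/(\nu k)$. Therefore

$$\frac{\|x\|_2^2}k\le\|x\|^2\le\frac{\|x\|_2^2}{\nu k}.$$

Thus $\omega(x)=\|x\|_2^2/(2k)$ satisfies the inequalities of Assumption 2. We take $X=\{x:\|x\|_2\le\sqrt T\}$, $x_{\rm s}=0$ and $\chi=0$. None of these objects depends on the hidden word $P$.

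**The smooth component.** Let $\varphi_a(v)=\frac12(\|v\|_2-a)_+^2$. Put $B_ty=(\sqrt k\,(y_t-y_{t+1}),\,y_t)$ for $t<T$, and $B_Ty=(0,y_T)$. Define

$$f(x)=\Big(\frac12+\frac1k\Big)\|x\|_2^2+\sum_{t=1}^T\big[\varphi_{\zeta^2}(B_ty)-2\varphi_\zeta(y_t)\big].\tag{10}$$

**The nonsmooth component.** Write $w_i=w_i(y)$. If $p=1$, let

$$h(x)=\Gamma\max_{i\le n}\,(1-w_i-i\delta)_+.\tag{11}$$

The oracle returns the gradient of the first active affine piece in a fixed order. If $p=2$, set $w_0=1$ and let

$$h(x)=\Gamma\sum_{i=1}^n\big(|w_{i-1}-w_i|-\delta\big)_+,\tag{12}$$

with Nesterov's smoothing

$$h_\eta(x)=\sum_{i=1}^n\max_{|v|\le1}\Big\{\Gamma v(w_{i-1}-w_i)-\Gamma\delta|v|-\frac\eta2v^2\Big\}.$$

By (9), $\|w\|_\infty^2+\|Dw\|_2^2\le9\|x\|^2/\beta$, where $w=(w_1,\dots,w_n)$. Hence (11) is $(3\Gamma/\sqrt\beta)$-Lipschitz, and (12) satisfies Assumption 3 with $B_h=n/2$ and $C_h=9\Gamma^2/\beta$. In both models the nonsmoothness constant $M_0$ satisfies

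$$M_0^2\le36\,n^{p-1}\Gamma^2/\beta=288\,\Gamma\,n^p\min\{1,s/k\}.\tag{13}$$

### 3.2 Complexity analysis

The first lemma bounds the condition number of $f$.

**Lemma 2.** *There is an absolute constant $\mu_0\in(0,1]$ such that, for every $P$, the function (10) is $\mu_0$-strongly convex and $13\max\{k,\nu k^2\}$-smooth with respect to the norm (9).*

*Proof.* The gradient of $f$ is Lipschitz, so it suffices to bound the Hessian almost everywhere. The Hessian of $\varphi_a$ vanishes when $\|v\|_2<a$. When $\|v\|_2>a$, it lies between $(1-a/\|v\|_2)I$ and $I$.

Fix a direction $\xi$, and write $z=y^P(\xi)$ and $\xi^\perp=\xi-\sum_tz_te_t$. Smoothness follows from

$$\xi^\top\nabla^2f(x)\xi\le4\|\xi\|_2^2+k\|Dz\|_2^2\le(4k+9k/\alpha)\|\xi\|^2.$$

*Step 1: a lower bound on the Hessian.* Let $\mathcal L=\{t:|y_t|>\zeta\}$, and let $\mathcal E$ be the set of $t\in\{1,\dots,T\}$ with $t\in\mathcal L$ or $t+1\in\mathcal L$. For $t\in\mathcal E$ we have $\|B_ty\|_2\ge\zeta/2$. Thus the Hessian of $\varphi_{\zeta^2}$ at $B_ty$ is at least $(1-2\zeta)I$. Moreover,

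$$2\zeta\sum_t\|B_tz\|_2^2\le10k\zeta\|\xi\|_2^2=\|\xi\|_2^2/k.$$

Since $\mathcal L\subseteq\mathcal E$, it follows that

$$\xi^\top\nabla^2f(x)\xi\ge\Big(1+\frac1k\Big)\|\xi\|_2^2+\sum_{t\in\mathcal E}\|B_tz\|_2^2-2\sum_{t\in\mathcal L}z_t^2\ge H,$$

where

$$H:=\frac{\|\xi\|_2^2}k+\|\xi^\perp\|_2^2+k\sum_{t\in\mathcal E,\,t<T}(Dz)_t^2+\sum_{t\notin\mathcal L}z_t^2.$$

It remains to prove that $\mathcal N(y^{P'}(\xi))^2\le CH$ for every word $P'$.

*Step 2: oscillation along $P$.* For an interval $J$ of at most $2k$ indices, let

$$H_J=k\sum_{t\in\mathcal E:\ t,t+1\in J}(Dz)_t^2+\sum_{t\in J\setminus\mathcal L}z_t^2.$$

Write $\operatorname{osc}_Jz=\max_Jz-\min_Jz$. We claim that

$$(\operatorname{osc}_Jz)^2\le12H_J.\tag{14}$$

If $J\subseteq\mathcal L$, every difference within $J$ appears in $H_J$, and Cauchy–Schwarz gives the bound $2H_J$. Otherwise, walk from any $t\in J$ to the nearest $t'\in J\setminus\mathcal L$. Every difference along the walk appears in $H_J$. Bounding $|z_t|$ by $|z_{t'}|$ plus the absolute values of these differences, and applying Cauchy–Schwarz, gives $|z_t|\le\sqrt{3H_J}$. This proves (14).

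Each index lies in an interval $J$ of length $k$, on which $\min_J|z_t|\le\|z\|_2/\sqrt k\le\sqrt H$. So (14) also gives

$$\|z\|_\infty\le5\sqrt H.\tag{15}$$

*Step 3: other words.* Suppose that the longest common prefix of $P'$ and $P$ has length $r$, and let $z'=y^{P'}(\xi)$. Write $z'=\hat z+z''$, where $\hat z$ equals $z$ up to index $r$ and is zero afterwards. For $t>r$,

$$z''_t=z_t\langle e'_t,e_t\rangle+\langle e'_t,\xi^\perp\rangle,$$

and $z''_t=0$ for $t\le r$. Since $b\ge k$, we get

$$\|z''\|_2\le\|z\|_2/b+\|\xi^\perp\|_2\le2\sqrt H.$$

Suppose first that $s\le k$, so that $\beta=1$. Then $\mathcal N(z'')\le3\|z''\|_2\le6\sqrt H$. Each entry of $D\hat z$ or $Dw(\hat z)$ is bounded by the oscillation of $\hat z$ on a window $\{t,t+1\}$ or $S_i\cup S_{i+1}$.

At most three of these windows contain both $r$ and $r+1$. On those, the oscillation is at most $2\|z\|_\infty$. On every other window it is at most that of $z$. Each index lies in at most four windows, so $\sum_JH_J\le4H$. Together with $\|w(\hat z)\|_\infty\le\|z\|_\infty$, the bounds (14) and (15) give $\mathcal N(\hat z)^2\le CH$. Hence $\mathcal N(z')^2\le CH$.

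If $s>k$, the same argument with the windows $\{t,t+1\}$ alone gives $\|Dz'\|_2^2\le CH$. The remaining part of $\mathcal N(z')^2$ is at most $5\beta\|z'\|_2^2/s\le5\|\xi\|_2^2/k\le5H$. ∎

The second lemma limits the progress that the two oracles can make together.

**Lemma 3.** *Suppose that $N_f\le sN_h$ and $n=3N_h+1$, and let $P$ be uniformly random. For any method that makes at most $N_f$ calls to $f$ and $N_h$ calls to $h$, the output satisfies $|w_n|\le\theta$ with probability at least $1/2$.*

*Proof.* Call $x$ *$r$-quiet* if $|y_t|\le\theta$ for all $t>r$. Near an $r$-quiet point, the functions can be truncated as follows without changing them.

- The summands of (10) with $t>r$ vanish, because $\|B_ty\|_2\le\sqrt{5k}\,\theta<\zeta^2$ and $|y_t|<\zeta$. The remaining terms involve only $e_1,\dots,e_{r+1}$.
- Let $i_0=\lceil r/s\rceil+1$. Then $|w_i|\le\theta$ for $i\ge i_0$. Since $2\theta<\delta$, the pieces $1-w_i-i\delta$ of (11) with $i>i_0$ are strictly below piece $i_0$. Likewise, the summands of $h_\eta$ with $i>i_0$ vanish for every $\eta$. The remaining terms involve only $e_t$ with $t\le r+2s$.

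Fix the internal randomness of the method, and consider a modified run with a counter $r$, initially zero. Each call is answered using the truncation for the current value of $r$. The counter then increases by $1$ after a call to $f$ and by $2s$ after a call to $h$. It never exceeds

$$N_f+2sN_h\le3sN_h=T-s.$$

Let $x$ be a query or the output of the modified run, let $r$ be the counter at that moment, and fix $t$. The event $\{r<t\}$, and the point $x$ on that event, are determined by the first $t-1$ letters of $P$. Given those letters, $e_t$ is uniform on $b$ vectors whose Gram matrix has spectral norm at most $2$. Markov's inequality and $\|x\|_2^2\le T$ give

$$\Pr\big(r<t,\ |\langle e_t,x\rangle|>\theta\big)\le\frac{2T}{b\theta^2}.$$

There are at most $N_f+N_h+1\le T$ points and $T$ values of $t$. So with probability at least $1-2T^3/(b\theta^2)\ge1/2$, every point is quiet for its counter. On this event the modified run coincides with the true run, by induction over the calls. Its output is $(T-s)$-quiet, which gives $|w_n|\le\theta$. ∎

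We can now prove the lower bound.

**Theorem 2.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $p\in\{1,2\}$, $\mu,M,R>0$, $\kappa\ge\kappa_0$, $\nu\in[1/\kappa,1]$, $N_f\ge K$ and $N_h\ge1$. Then there exist a norm, a set $X$ and a function $\omega$ satisfying Assumption 2, in dimension polynomial in $N_f$, $N_h$ and $\kappa$, for which the following holds. For every randomized method with budgets $(N_f,N_h)$, some problem (1) satisfying Assumptions 1 and 3 has*

$$\mathbb E\big[\Psi(x_{\rm out})-\Psi^*\big]\ge c\min\Big\{\mu R^2,\ \frac{M^2}{\mu N_h^{p-1}\Theta}\Big\}.$$

*Proof.* Let $c_0=\mu_0/13$ and $\kappa_0=c_0^{-2}$. Use the construction with

$$k=\lfloor c_0K\rfloor,\qquad s=\lceil\nu k+N_f/N_h\rceil,\qquad n=3N_h+1.$$

Then $k\ge\max\{1,c_0K/2\}$ and $T\ge N_f\ge k$. The dimension is polynomial in $T\le C(N_f+\kappa N_h)$. Since $K\le\kappa$ and $\nu K^2=\kappa$, Lemma 2 shows that $f$ is $\mu_0\kappa$-smooth.

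Next, $1/K\le\nu$ implies $s/k\le C\big(\nu+N_f/(KN_h)\big)$. Thus (13) gives

$$M_0^2\le C\,\Gamma N_h^{p-1}\Theta.\tag{16}$$

Because $f(0)=0$ and $\nabla f(0)=0$, we have $f(x)\ge\frac{\mu_0}2\|x\|^2$. Also $h\ge0$. At the point $\hat x=\sum_te_t\in X$ we have $h(\hat x)=0$ and

$$f(\hat x)\le\Big(1+\frac1k\Big)T-T(1-\zeta)^2\le\frac{2T}k=\frac\Gamma4.$$

Consequently $\Psi^*\le\Gamma/4$ and $\mu_0\|x^*\|^2\le\Gamma/2$.

If $|w_n|\le\theta$, then both (11) and (12) are at least $\Gamma(1-\theta-n\delta)\ge\Gamma/2$. By Lemma 3, the expected error over a random $P$ is at least $\Gamma/8$. The same bound therefore holds for some fixed $P$.

It remains to rescale. For $a>0$, put $\rho=\sqrt{a\mu_0/\mu}$, and replace $X,f,h,h_\eta$ by $\rho X$, $af(\cdot/\rho)$, $ah(\cdot/\rho)$, $ah_\eta(\cdot/\rho)$. The new $f$ is $\mu$-strongly convex and $L$-smooth. The squared nonsmoothness constant is $a\mu M_0^2/\mu_0$, the solution satisfies $\mu\|x^*\|^2\le a\Gamma/2$, and the expected error is at least $a\Gamma/8$.

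By (16), the prescribed bounds $M$ and $R$ hold if

$$a\Gamma=c\min\big\{\mu R^2,\ M^2/(\mu N_h^{p-1}\Theta)\big\}$$

with $c$ small enough. For $p=2$, rescaling $\eta$ accommodates any prescribed $B_h,C_h$ with product $M^2$. ∎

**Corollary 1 (the optimal trade-off).** *Fix $L,\mu,\nu,M,R$ with $\kappa\ge\kappa_0$. Let $\epsilon$ be sufficiently small, let $Q=M^2/(\mu\epsilon)$, and suppose that $N_f\ge CK\log(\mu R^2/\epsilon)$. Up to absolute constants, the following conditions are necessary and sufficient for attaining expected error $\epsilon$ on all problems satisfying Assumptions 1–3:*

$$\begin{aligned}p=1:&\qquad N_h\gtrsim Q\quad\text{and}\quad\nu N_h+\frac{N_f}K\gtrsim Q;\\[2pt] p=2:&\qquad N_h\gtrsim\sqrt Q\quad\text{and}\quad\nu N_h^2+\frac{N_fN_h}K\gtrsim Q.\end{aligned}$$

*Proof.* In both models the conditions say that $N_h^{p-1}\Theta\gtrsim Q$. Necessity follows from Theorem 2 once $\epsilon<c\mu R^2$. For sufficiency, $N_h^p\gtrsim Q$ implies $N_h\ge C\log(\mu R^2/\epsilon)$ when $\epsilon$ is small. Both terms in Theorem 1 are then at most $\epsilon/2$. ∎

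**Remark 1.** The trade-off cannot follow from a lower bound on the total number of calls. For $p=2$ and small $\epsilon$, sliding needs only $\mathcal O(\sqrt{Q/\nu})$ calls in total. For small $\nu$, a method with $N_h=\mathcal O(\sqrt Q)$ needs order $\sqrt\kappa$ times that total in calls to $f$ alone.

**Remark 2.** The placement of strong convexity changes the complexity. Suppose that $f$ is only convex and that $\chi$ is continuously differentiable and $\mu$-strongly convex. The proof of [1, Theorem 3] uses quadratic growth only to replace a term $\frac\mu2\|u-u'\|^2$ by $\mu V(u',u)$. With $\omega=\chi/\mu$, inequality (4) supplies the latter term directly. That proof then gives

$$N_f=\mathcal O\big(\sqrt\kappa\log(1/\epsilon)\big),\qquad N_h=\mathcal O\big(N_f+\sqrt Q\big)$$

simultaneously, in every norm. By Corollary 1, no such norm-independent guarantee is possible when $f$ carries the strong convexity.

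**Remark 3.** With no restriction on the norm, we have $\nu=1/\kappa$ and $K=\kappa$. The second conditions of Corollary 1 become

$$N_f+N_h\gtrsim\kappa Q\quad(p=1),\qquad N_h(N_f+N_h)\gtrsim\kappa Q\quad(p=2).$$

## 4 Conclusion

We determined the optimal trade-off between the two oracles of problem (1), for subgradients and for smoothing families, when the smooth black box carries the strong convexity. The factor $1/\nu$ in the sliding bounds is unavoidable as long as $f$ is called only $\mathcal O(\log(1/\epsilon))$ times. Additional gradients of $f$ improve the effective modulus from $\nu$ to $\min\{1,\ \nu+N_f/(KN_h)\}$, and no method does better.

The lower bounds are worst-case over norms with a given $\nu$, and they match the main term of Theorem 1 rather than its exponential transient. They apply to stochastic oracles as well, but our upper bounds assume exact ones. The sharp dependence on the noise level remains open, as does the frontier for a particular norm such as $\ell_q$ with $2<q<\infty$.
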